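\documentclass[10pt]{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{mathpazo}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\oD}{\overline{D}}
\newcommand{\dW}{d_{\mathrm{W}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Proving Normality of Differentiable Graph Tests\\ Using Local Relabelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed versions of the Friedman-Rafsky and $k$-nearest neighbour two-sample tests were proposed by Djolonga and Krause as losses for implicit generative models. Their main theorem bounds the Wasserstein distance between the standardized permutation null and the normal distribution, and it is deduced from a general theorem of Barbour and Eagleson on symmetric arrays. In this paper we give a direct proof that fits on one page. It applies one elementary covariance identity twice, and its only outside ingredient is the textbook bound on the solution of Stein's equation. The argument also gives a cleaner statement: a single one of the four terms in the original bound suffices, the constant is explicit, and the two sample sizes can be arbitrary.
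\end{abstract}

\section{Introduction}

We are interested in \emph{graph tests}, which compare two samples by building a graph on the pooled data and measuring how much of it runs between the samples. Formally, each pair $e$ of the $n$ points gets a weight $w_e\ge 0$, and the statistic $T$ is the total weight of the pairs whose two points carry different labels. The classical tests use integer weights, while the differentiable tests of \citet{djolonga2017} use the edge marginals of a Gibbs measure. To replace the permutation $p$-value by a smooth $t$-statistic, one would like to know that $T$ is close to normal when the labels are shuffled. This is quantified by \cite[Theorem~4]{djolonga2017}.

The difficulty is that the number of points with each label is fixed, so that even disjoint pairs are dependent. In \cite{djolonga2017} this is left to a theorem of \citet{barbour1986}, and the proof consists of estimating the array averages that appear in that theorem. Our contribution is a short proof that uses no limit theorem for permutation statistics. We show that the Wasserstein distance is at most $112\sum_i D_i^3/\sigma^3$, where $D_i$ are the weighted degrees and $\sigma^2$ is the null variance, and this implies the result of \cite{djolonga2017} in full. We do not split $T$ into linear and degenerate parts, compare with independent labels, or estimate the variance of a conditional expectation. We do not even need formulas for the mean and variance of $T$. The whole argument consists of the first two proofs in Appendix~\ref{app:proofs}.

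\paragraph{Related work.}
The normality of double-indexed permutation statistics was studied with the method of moments by \citet{daniels1944} and \citet{pham1989}, and \citet{friedman1979} applied the work of Daniels to graph tests. Rates of convergence come from the method of \citet{stein1972}, which is used in \cite{barbour1986} and in the Berry-Esseen bounds of \citet{zhao1997} and \citet{barbour2005}. Recently, \citet{liu2026} proved moderate deviations under boundedness conditions, by centring the array, building an exchangeable pair, and estimating a conditional variance term by term. These works treat more general arrays than we do, several of them in other metrics, and we do not claim to recover their theorems. Our comparison with \cite{barbour1986} is based on the form of its bound quoted in \cite{djolonga2017}. For unweighted graphs, \citet{zhu2021} obtain normality under weak conditions by applying Stein's method to independent labels and then conditioning on the sample sizes, while \citet{athreya2026} characterize normality when the labels are independent.

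The ideas that we combine are well established. Perturbing a sum once for a given summand, and once more for each product of two summands, is the approach of \citet{barbour1989} to decomposable random variables. Modifying a random permutation in a few positions to gain independence is due, in the single-indexed case, to \citet{bolthausen1984}; see also \citet{barbour2009}, and \citet{he2026} for related couplings in randomized experiments. The closest framework is that of \citet{chen2010}. Our identity \eqref{eqn:identity} yields a Stein coupling in their sense, they discuss such couplings for single-indexed permutation statistics, and they point out that a second perturbation avoids fourth moments. What we add is a single relabelling that serves both perturbations without case distinctions, and a way of charging all errors to vertices, after which they add up to one sum of cubes.

\section{Smoothed Graph Tests}\label{sec:background}

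We first fix the notation. The pooled points are indexed by $[n]=\{1,\ldots,n\}$, where $n=n_1+n_2$, and are treated as fixed. The tests of \cite{djolonga2017} draw a random edge set $U$ from a Gibbs measure. For the $k$-nearest neighbour ($k$-NN) test, $U$ has $k$ incoming edges at each vertex, so its size is $m=kn$. For the Friedman-Rafsky (FR) test, each pair has one fixed orientation and $U$ is a spanning tree, so that $m=n-1$; in this case we set $k=1$. Let $\mu_{i\to j}$ be the probability that $U$ contains the edge $i\to j$, and define
\[
	w_{ij}=\mu_{i\to j}+\mu_{j\to i},\qquad \omu_{ij}=w_{ij}/2,\qquad w_{ii}=\omu_{ii}=0 .
\]
From now on $e$ and $e'$ denote unordered pairs of distinct vertices, and $w_e=w_{ij}$ for $e=\{i,j\}$.

Under the permutation null, the labelling $\pi\colon[n]\to\{1,2\}$ is uniform among those that give label $1$ to exactly $n_1$ vertices. With $\Delta_{\{i,j\}}(\pi)=\llbracket \pi(i)\neq\pi(j)\rrbracket\in\{0,1\}$, the statistic and its standardization are
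\[
	T(\pi)=\sum_e w_e\Delta_e(\pi),\qquad t(\pi)=\frac{T(\pi)-\E[T]}{\sigma}.
\]
Here $\sigma^2$ is the variance of $T$, which must be positive for $t$ to be defined. We drop the argument when it is $\pi$. If $Z$ is standard normal, the Wasserstein distance $\dW(t,Z)$ is the supremum of $|\E[h(t)]-\E[h(Z)]|$ over all $1$-Lipschitz $h\colon\R\to\R$. We can now state the result that we will reprove.

\begin{thm}[{\cite[Theorem~4]{djolonga2017}}]\label{thm:original}
	Suppose that $n_1/n\to\alpha\in(0,1)$, and put
	\[
		S_2=\sum_{i,j,l}\omu_{ij}\omu_{il},\qquad
		S_3=\sum_{i,j,l,r}\omu_{ij}\omu_{il}\omu_{ir},\qquad
		L_4=\sum_{i,j,l,r}\omu_{ij}\omu_{jl}\omu_{lr}.
	\]
	Then $\dW(t,Z)=O\big((nk^3+kS_2+S_3+L_4)/\sigma^3\big)$.
\end{thm}

The only result that we take from the literature is the following standard fact about a linear differential equation.

\begin{lem}[Stein's equation {\cite[Lemma~2.4]{chen2011}}]\label{lem:stein}
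	For every $1$-Lipschitz $h\colon\R\to\R$ there is a differentiable $f\colon\R\to\R$ such that $f'$ is $2$-Lipschitz and $f'(x)-xf(x)=h(x)-\E[h(Z)]$ for all $x$.
\end{lem}

\section{Normality by Local Relabelling}\label{sec:main}

In this section the weights $w_e\ge0$ are arbitrary. Define the degrees, their average, and the vertex \emph{costs} by
\[
	D_i=\sum_j w_{ij},\qquad \oD=\frac1n\sum_i D_i=\frac2n\sum_e w_e,\qquad c_i=D_i+\oD ,
\]
and write $D(A)=\sum_{i\in A}D_i$ and $c(A)=\sum_{i\in A}c_i$. Changing the labels on a set $R$ affects only the pairs that meet $R$, and hence
\begin{equation}\label{eqn:lipschitz}
	|T(\pi)-T(\pi')|\le D(R)\le c(R)\qquad\text{if $\pi$ and $\pi'$ agree outside $R$.}
\end{equation}

\paragraph{Relabelling a set.}
If the labels were independent, we could forget those on a set $A\subseteq[n]$ by drawing them again. To preserve the sample sizes, we will instead \emph{move them to random positions}. Let $\iota\colon A\to[n]$ be a uniformly random injection, independent of $\pi$, and let $R_A=A\cup\iota(A)$. Extend $\iota$ to a permutation $\rho_A$ of $[n]$ by mapping $R_A\setminus A$ onto $R_A\setminus\iota(A)$ in increasing order and fixing every vertex outside $R_A$. The new labelling
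\[
	\pi^A=\pi\circ\rho_A^{-1}
\]
agrees with $\pi$ outside $R_A$. As $\iota(A)$ is a uniformly random set of size $|A|$, we have
\begin{equation}\label{eqn:hit}
	|R_A|\le 2|A|\qquad\text{and}\qquad \Prob(i\in R_A)\le\llbracket i\in A\rrbracket+|A|/n .
\end{equation}
The following lemma takes the place of independence.

\begin{lem}\label{lem:cov}
	If $\phi(\pi)$ depends only on the labels in $A$, then for every real function $g$ of the labelling
	\begin{equation}\label{eqn:identity}
		\Cov[\phi(\pi),g(\pi)]=\E\big[\phi(\pi)\big(g(\pi)-g(\pi^A)\big)\big].
	\end{equation}
	If moreover $|\phi|\le1$ and $u\colon\R\to\R$ is $L$-Lipschitz, then
	\begin{equation}\label{eqn:covbound}
		\big|\Cov[\phi(\pi),u(T)]\big|\le L\,c(A).
	\end{equation}
\end{lem}

\paragraph{The normal approximation.}
By Lemma~\ref{lem:stein}, we have to show that $\E[tf(t)]$ is close to $\E[f'(t)]$. We first apply Lemma~\ref{lem:cov} to each indicator $\Delta_e$, which moves at most four labels. Up to a Taylor remainder, this writes the error in terms of covariances between $f'(t)$ and the resulting changes in $t$. Since the smoothed graph is complete, such a change may depend on all $n$ labels. However, it is a weighted sum of functions of at most five labels, so the same lemma applies again. This gives our main result.

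\begin{thm}\label{thm:main}
	For all $n_1,n_2$ and all non-negative weights with $\sigma>0$,
	\[
		\dW(t,Z)\le\frac{112}{\sigma^3}\sum_{i=1}^n D_i^3 .
	\]
\end{thm}

\section{Consequences for the $k$-NN and Friedman-Rafsky Tests}\label{sec:tests}

\paragraph{Recovering Theorem~\ref{thm:original}.}
For both tests $D_i=2\sum_j\omu_{ij}$, so that $\sum_iD_i^3=8S_3$. Theorem~\ref{thm:main} therefore reads
\[
	\dW(t,Z)\le 896\,S_3/\sigma^3 .
\]
As $nk^3$, $kS_2$ and $L_4$ are non-negative, Theorem~\ref{thm:original} follows. The constant does not depend on $k$, on the temperature of the Gibbs measure or on the data, and the assumption on $n_1/n$ is not needed. In \cite{djolonga2017} the sums $S_2$, $S_3$ and $L_4$ are also described as expected subgraph counts. We check in the appendix that Theorem~\ref{thm:original} follows as well if they are read in this way, or as sums over distinct indices.

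\paragraph{Evaluating the bound.}
Although the proof does not use the null moments, one needs them to compute $t$. For completeness we state them here and derive them in the appendix.

\begin{lem}[{\cite[Theorem~3 and Lemma~2]{djolonga2017}}]\label{lem:moments}
	Let $n\ge4$, $m=\sum_ew_e$, $\chi_1=\frac{n_1n_2}{n(n-1)}$ and $\chi_2=\frac{4(n_1-1)(n_2-1)}{(n-2)(n-3)}$. Then $\E[T]=2\chi_1m$ and
	\[
		\sigma^2=\chi_1(1-\chi_2)\sum_iD_i^2+\chi_1\chi_2\sum_ew_e^2+\chi_1(\chi_2-4\chi_1)m^2 .
	\]
\end{lem}

As an example, take $n_1=n_2$, in which case
\[
	\sigma^2=\frac{n}{4(n-1)(n-3)}\Big((n-2)\sum_ew_e^2-\sum_iD_i^2+\frac{2m^2}{n-1}\Big).
\]
If the degrees are bounded and $\sum_ew_e^2=\Omega(n)$, then $\sigma^2=\Omega(n)$, and Theorem~\ref{thm:main} gives the rate $O(n^{-1/2})$. The discussion following Theorem~4 in \cite{djolonga2017} takes $\sigma^2=\Omega(n)$ to be automatic, but some condition is necessary. Indeed, if all $w_e$ are equal, as happens in the limit of infinite temperature, then $T$ is constant. This does not affect the theorem itself.

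\section{Conclusion}

We have given a direct proof of the normal approximation for smoothed graph tests, with an explicit bound that involves only the degrees and the variance. All the dependence caused by fixing the sample sizes is handled by one identity, obtained by moving a few labels to random positions.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
	For fixed $\pi$, the labels that $\pi\circ\rho_A$ puts on $A$ are a sample without replacement from the $n$ labels. Thus $\E[\phi(\pi\circ\rho_A)\mid\pi]=\E[\phi]$, and
	\[
		\E[\phi]\,\E[g]=\E[\phi(\pi\circ\rho_A)\,g(\pi)]=\E[\phi(\pi)\,g(\pi\circ\rho_A^{-1})].
	\]
	The last step holds because, for fixed $\rho_A$, the labelling $\pi\circ\rho_A^{-1}$ is again uniform. This is \eqref{eqn:identity}. For $g=u(T)$, the right-hand side of \eqref{eqn:identity} is at most $L\,\E[D(R_A)]$ in absolute value by \eqref{eqn:lipschitz}, and $\E[D(R_A)]\le D(A)+|A|\oD=c(A)$ by \eqref{eqn:hit}.
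\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Rescaling the weights changes neither side, so assume that $\sigma=1$ and $t=T-\E[T]$. By Lemma~\ref{lem:stein} it suffices to bound $\varepsilon=|\E[tf(t)-f'(t)]|$ when $f'$ is $2$-Lipschitz.

	Put $t^e=t(\pi^e)$ and $Y_e=\Delta_e\cdot(t-t^e)$. Apply \eqref{eqn:identity} with $A=e$ and $\phi=\Delta_e$ to $g=f(t)$ and to $g=t$, and sum with weights $w_e$, to get
	\[
		\E[tf(t)]=\sum_ew_e\,\E\big[\Delta_e\cdot(f(t)-f(t^e))\big]
		\qquad\text{and}\qquad
		1=\sum_ew_e\,\E[Y_e].
	\]
	By Taylor's theorem and \eqref{eqn:lipschitz}, $f(t)-f(t^e)$ differs from $(t-t^e)f'(t)$ by at most $(t-t^e)^2\le c(R_e)^2$. Subtracting $\E[f'(t)]$ times the second equality from the first therefore gives
	\begin{equation}\label{eqn:split}
		\varepsilon\le\sum_ew_e\Big(\E[c(R_e)^2]+\big|\Cov[Y_e,f'(t)]\big|\Big).
	\end{equation}

	As $f'(t)$ is independent of $\rho_e$, the covariance in \eqref{eqn:split} is the average of the covariances given $\rho_e$. So fix $\rho_e$, which leaves $\pi$ uniform, and write $R=R_e$. Then
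	\[
		Y_e=\sum_{e'\colon e'\cap R\neq\emptyset}w_{e'}\phi_{e'}(\pi),
		\qquad
		\phi_{e'}(\pi)=\Delta_e(\pi)\big(\Delta_{e'}(\pi)-\Delta_{e'}(\pi\circ\rho_e^{-1})\big).
	\]
	Let $e'=\{i,j\}$ with $i\in R$. We have $|\phi_{e'}|\le1$, and $\phi_{e'}$ depends only on the labels in $R\cup\{j\}$, because $e\subseteq R$ and $\rho_e$ fixes everything outside $R$. Hence, by \eqref{eqn:covbound},
	\[
		\big|\Cov[Y_e,f'(t)\mid\rho_e]\big|
		\le2\sum_{i\in R}\sum_jw_{ij}\big(c(R)+c_j\big)
		\le2c(R)^2+2\sum_{i\in R}\sum_jw_{ij}c_j .
	\]

	Since $|R|\le4$, we also have $c(R)^2\le4\sum_{i\in R}c_i^2$. Substituting in \eqref{eqn:split} and collecting the terms of each vertex, we obtain
	\[
		\varepsilon\le\sum_i\Big(\underbrace{\sum_ew_e\,\Prob(i\in R_e)}_{\le D_i+\oD=c_i\text{ by \eqref{eqn:hit}}}\Big)\Big(12c_i^2+2\sum_jw_{ij}c_j\Big)
		\le12\sum_ic_i^3+2\sum_{i,j}w_{ij}c_ic_j .
	\]
	From $2c_ic_j\le c_i^2+c_j^2$ we get $\sum_{i,j}w_{ij}c_ic_j\le\sum_iD_ic_i^2\le\sum_ic_i^3$. By convexity, $\sum_ic_i^3\le4\sum_i(D_i^3+\oD^3)\le8\sum_iD_i^3$. Thus $\varepsilon\le14\sum_ic_i^3\le112\sum_iD_i^3$.
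\end{proof}

\paragraph{Proof of Theorem~\ref{thm:original} under the other readings of the sums.}
By Theorem~\ref{thm:main} it is enough to bound $\sum_iD_i^3$. Let $S_2'$ and $S_3'$ be the sums restricted to distinct indices. Since $\omu_{ij}\le1$ and $\sum_{i,j}\omu_{ij}=m$, separating the terms with repeated indices gives
\[
	\sum_iD_i^3=8S_3\le8(S_3'+3S_2'+m).
\]
Next, let $N_i$ be the number of vertices joined to $i$ in $U$. The expected numbers of pairs of adjacent edges and of $3$-stars in the simple graph underlying $U$ are $S_2''=\sum_i\E\binom{N_i}{2}$ and $S_3''=\sum_i\E\binom{N_i}{3}$, and counting opposite edges separately can only increase them. From $D_i\le2\E[N_i]$, Jensen's inequality and $x^3=6\binom x3+6\binom x2+x$, we get
\[
	\sum_iD_i^3\le8\sum_i\E[N_i^3]\le48S_3''+48S_2''+16m .
\]
In both cases the claim follows, because $k\ge1$ and $m\le kn\le nk^3$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
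	Drawing the labels without replacement gives $\E[\Delta_e]=2\chi_1$, and hence the mean. In the same way, as in \cite{friedman1979}, $\E[\Delta_e\Delta_{e'}]$ equals $\chi_1\chi_2$, $\chi_1$ or $2\chi_1$ when $|e\cap e'|$ is $0$, $1$ or $2$, respectively. These three cases can be written as
	\[
		\E[\Delta_e\Delta_{e'}]=\chi_1\big(\chi_2+(1-\chi_2)|e\cap e'|+\chi_2\llbracket e=e'\rrbracket\big).
	\]
	Multiply by $w_ew_{e'}$, sum using $\sum_{e,e'}w_ew_{e'}|e\cap e'|=\sum_iD_i^2$, and subtract $(2\chi_1m)^2$.
\end{proof}

\end{document}
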